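# Exact regret and feasibility trade-offs for constrained multi-criterion bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the best arm minimizes one attribute subject to constraints on others, and the learner must also report whether any arm is feasible. For this problem, the Con-LCB algorithm of Kagrecha, Nair and Jagannathan has regret within a constant factor of optimal on a Gaussian class, and its report is wrong with probability $O(1/T)$ at horizon $T$. Under the same assumptions, we give an algorithm, Nest-LCB, whose finite-time regret bounds have a leading constant eight times smaller. Its report is wrong with exponentially small probability on infeasible instances, and with probability at most $T^{-\alpha}$ on feasible ones, for any prescribed $\alpha\ge1$. Under a regularity condition, which we verify for Gaussian classes and several nonparametric classes, Nest-LCB attains the optimal regret constant of every arm and the optimal exponential error rate simultaneously. This gives the exact price of the exponent $\alpha$: to first order, it is zero on feasible instances and is given by an explicit formula on infeasible ones.

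**Keywords:** constrained bandits · asymptotic optimality · feasibility identification

## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly samples one of several unknown distributions, called arms, and tries to spend few samples on inferior ones. Often an arm is judged by more than one number. A treatment should be effective and have tolerable side effects; an investment should be profitable and carry limited risk.

Kagrecha et al. (2020) model such decisions by calling an arm optimal if it minimizes an objective attribute subject to constraints on other attributes. Since all arms may violate the constraints, the learner also outputs a flag saying whether the instance is feasible. Their algorithm, Con-LCB, pulls each non-optimal arm $O(\log T)$ times on average and sets the flag wrongly with probability $O(1/T)$.

Two gaps remain. First, the regret bounds exceed the lower bounds by a factor of 8 to 16 for Gaussian arms with independent coordinates, and by an unbounded factor when the coordinates are correlated. Second, the lower bound for the flag says only that its two error probabilities cannot both be exponentially small. It does not say which error is responsible, or how much regret a given accuracy costs.

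We close both gaps with one algorithm, Nest-LCB. Suppose the flag must err with probability at most $T^{-\alpha}$ on feasible instances. On regular classes of distributions, we show that the least possible expected number of pulls of a non-optimal arm is, to first order,

$$
\frac{\log T}{\eta}\ \text{ on a feasible instance},\qquad 
\max\Big\{\frac1\eta,\frac{\alpha}{\eta^\circ}\Big\}\log T\ \text{ on an infeasible instance}.
$$

Here $\eta$ is the Kullback–Leibler (KL) divergence needed to make the arm strictly best, and $\eta^\circ$ is the divergence needed to make it feasible. The probability of accepting an infeasible instance can be made exponentially small at no further cost, with the best exponent available even to a policy that ignores regret.

Section 2 sets up the problem with one constraint. Section 3 gives the algorithm and its guarantees, and Section 4 gives matching lower bounds. Section 5 treats several constraints, and Section 6 works out examples. The proofs are in the appendices.

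**Related literature:** Apart from Kagrecha et al. (2020), the closest work is Chen et al. (2022), on feasible instances with bounded rewards and one mean constraint. Their upper bound involves the larger of two Bernoulli divergences, their lower bound involves the sum, and they leave this gap open. Chang et al. (2020) analyze Thompson sampling for Gaussian arms under a Conditional Value at Risk (CVaR) constraint, with matching bounds in certain parameter regimes.

For unconstrained bandits, exact constants go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). We take optimism over KL confidence sets from the latter and from Cappé et al. (2013). Chang (2026) treats a single continuous risk functional. Ramdas (2026) characterizes the classes on which the lower bound for mean rewards is attainable, and uses a Baire category argument to show that it is not always attainable. Our Proposition 2 adapts that argument. Our regularity condition is akin to the semicontinuity condition of Ram and Ramdas (2026). These works involve neither constraints nor a flag.

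Bubeck et al. (2009) and Zhong et al. (2021) study the conflict between regret and best arm identification. Fan and Glynn (2021) and Panda and Agrawal (2026) study the regret tails of optimal algorithms, and our Theorem 4 uses a change of measure from Fan and Glynn. Kaufmann et al. (2018) test, without a regret objective, whether some arm has mean below a threshold; the argument for Theorem 3(b) parallels their lower bound. We also use the multinomial test of Hoeffding (1965) and the standard device of intersecting confidence sets over time.

## 2 Problem formulation

There are $K\ge2$ arms. Arm $k$ yields i.i.d. samples from $\nu(k)\in\mathcal C$, where $\mathcal C$ is a known class of distributions on $\mathbb R^d$. We are given attributes $g_0,g_1:\mathcal C\to\mathbb R$ and a threshold $\tau$. A distribution $F$ is *feasible* if $g_1(F)\le\tau$. The set of feasible arms is $\mathcal K(\nu)$, and the instance is feasible if this set is nonempty.

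On a feasible instance, the optimal arms minimize $g_0$ over $\mathcal K(\nu)$, with value $g_0^*$. On an infeasible instance, they minimize $g_1$, with value $g_1^*$. To treat both cases at once, let $\varphi(y)=1/(1+e^{-y})$ and define the *score*

$$
s(F)=\begin{cases}\varphi(g_0(F))&\text{if $F$ is feasible},\\ 1+\varphi(g_1(F))&\text{otherwise}.\end{cases}
$$

Then $F$ is feasible exactly when $s(F)<1$. The optimal arms are those with score $s^*=\min_k s(\nu(k))$.

**Consistency and regret:** Policies may depend on the horizon $T\ge3$. We write $L=\log T$, and $N_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds. A policy is *consistent* if $\mathbb E N_k(T)=o(T^a)$ for all $a>0$, all instances and all non-optimal arms. The three regrets of Kagrecha et al. (2020) are nonnegative combinations of these expectations, so we state all results arm by arm.

**Infeasibility identification:** After round $T$, the policy sets a flag to `true` (feasible) or `false`. For $\alpha\ge1$, the policy is *$\alpha$-reliable* if $\mathbb P(\texttt{false})\le T^{-\alpha+o(1)}$ on every feasible instance and $\mathbb P(\texttt{true})\to0$ on every infeasible instance.

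**Concentration of the estimators:** Our only standing assumption is that of Kagrecha et al. (2020). There are known constants $a_i>0$ and estimators $\hat g_{i,n}$ such that, given $n$ samples from any $F\in\mathcal C$,

$$
\mathbb P\big(|\hat g_{i,n}-g_i(F)|\ge\Delta\big)\le2e^{-a_in\Delta^2}\qquad(n\ge1,\ \Delta>0).\tag{1}
$$

Define the gaps

$$
\Delta(k)=(g_0(\nu(k))-g_0^*)_+,\quad \Delta_\tau(k)=(g_1(\nu(k))-\tau)_+,\quad \Delta_{\rm con}(k)=g_1(\nu(k))-g_1^*.
$$

Let $\gamma(k)=\max\{a_0\Delta^2(k),a_1\Delta_\tau^2(k)\}$ on a feasible instance, and $\gamma(k)=a_1\Delta_{\rm con}^2(k)$ on an infeasible one. Let $\gamma^\circ(k)=a_1\Delta_\tau^2(k)$.

**Divergences:** Put $\mathcal C_x=\{F\in\mathcal C:s(F)<x\}$, so that $\mathcal C_1$ is the set of feasible distributions. Define

$$
\eta(G,x)=\inf_{F\in\mathcal C_x}\mathrm{KL}(G,F),\qquad \zeta(G)=\inf_{F\in\mathcal C_1}\mathrm{KL}(F,G).
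$$

Let $\bar\eta$ and $\bar\zeta$ be the same infima over the closures $\overline{\mathcal C_x}$ and $\overline{\mathcal C_1}$. Closures are taken in the weak topology on probability measures on the one-point compactification $\mathbb X=\mathbb R^d\cup\{\infty\}$. This space of measures is compact and metrizable. We use $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

The class is *regular* if taking closures changes nothing, that is, if

- $\bar\eta(G,x)=\eta(G,x)$ for all $G\in\mathcal C$ and $x\in s(\mathcal C)\cup\{1\}$ with $x<s(G)$, and
- $\bar\zeta(G)=\zeta(G)$ for all infeasible $G\in\mathcal C$.

The results of the next section do not assume regularity.

## 3 Constrained regret minimization

Nest-LCB keeps confidence sets for the whole distribution of each arm. A distribution that leaves a confidence set never returns to it.

Let $\Pi_j$ be the partition of $\mathbb R^d$ formed by the half-open dyadic cubes of side $2^{-j}$ in $[-j,j)^d$ and one cell for the remainder. We use $\Pi=\Pi_{j_T}$, where $j_T\to\infty$ slowly enough that $|\Pi|=O(\sqrt L)$. Define

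$$
\mathrm{KL}_\Pi(P,Q)=\sum_{A\in\Pi}P(A)\log\frac{P(A)}{Q(A)},\qquad 
\beta_n(\lambda)=\lambda+\log\big(18\min\{n^2,T\}\big).
$$

Let $\hat\nu_n(k)$ and $\hat g_{i,n}(k)$ be the empirical distribution and the estimates from the first $n$ samples of arm $k$. For a level $\lambda>0$, let $S_k^\lambda(n)$ be the set of $F\in\mathcal C$ such that, for **every** $1\le r\le n$,

$$
a_ir\big(\hat g_{i,r}(k)-g_i(F)\big)^2<\beta_r(\lambda)\quad\text{for all }i,\tag{2}
$$

$$
r\,\mathrm{KL}_\Pi(\hat\nu_r(k),F)<\beta_r(\lambda)+|\Pi|\log(r+1).\tag{3}
$$

In particular $S_k^\lambda(0)=\mathcal C$. The index of the arm is

$$
I_k^\lambda(n)=\inf\{s(F):F\in S_k^\lambda(n)\}.
$$

It is nondecreasing in $n$ and nonincreasing in $\lambda$.

> **Algorithm 1: Nest-LCB**, with horizon $T$ and parameter $\alpha\ge1$.
>
> For $t=1,\dots,T$, write $I_k^\lambda$ for $I_k^\lambda(N_k(t-1))$ and take one of two steps.
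>
> - *Verification step.* If $\min_kI_k^{L}\ge1$ and $\min_kI_k^{\alpha L}<1$, play an arm with $I_k^{\alpha L}<1$.
> - *Optimistic step.* Otherwise, play an arm minimizing $I_k^L$. Among minimizers, choose one with the smallest $I_k^{\sqrt L}$.
>
> Remaining ties go to the smallest label.
>
> At the end, set the flag to `true` if and only if $\min_k I_k^{\alpha L}(N_k(T))<1$.

To state finite-time bounds, define for $\gamma,\lambda>0$

$$
n_1=\Big\lceil\frac{4\beta_T(\lambda)}{\gamma}\Big\rceil,\qquad b=\beta_{n_1}(\lambda),\qquad 
\Psi(\gamma,\lambda)=\frac{b+2\sqrt{\pi b}+2}{\gamma}.\tag{4}
$$

For fixed $\gamma$ and $\lambda=O(L)$, we have $n_1=O(L)$ and $b=\lambda+O(\log L)$. Hence $\Psi(\gamma,L)=L/\gamma+O(\sqrt L)$.

**Theorem 1.** *On a feasible instance, Nest-LCB satisfies, for each non-optimal arm $k$,*

$$
\mathbb E N_k(T)\le\Psi(\gamma(k),L)+2,\qquad 
\limsup_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\le\frac1{\bar\eta(\nu(k),s^*)}.
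$$

*Its flag satisfies $\mathbb P(\texttt{false})\le T^{-\alpha|\mathcal K(\nu)|}$.*

We note three consequences.

- The Con-LCB bounds are $4\log(2T^2)/\gamma(k)$ plus a constant of at least 2. Our finite-time bound is asymptotically eight times smaller. It is also strictly smaller for every $T\ge7$: we have $b\le B:=\log(18T^2)$, and $B+2\sqrt{\pi B}+2<4(B-\log9)$ whenever $B\ge\log882$.
- The bounds on the number of pulls do not depend on $\alpha$.
- The error probability of the flag, bounded by $1/T$ for Con-LCB, now has one factor $T^{-\alpha}$ for each feasible arm.

**Theorem 2.** *On an infeasible instance, Nest-LCB satisfies, for each non-optimal arm $k$,*

$$
\mathbb E N_k(T)\le\Psi(\gamma(k),L)+2+\mathbf 1\{\alpha>1\}\big(\Psi(\gamma^\circ(k),\alpha L)+2\big),
$$

$$
\limsup_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\le\max\Big\{\frac1{\bar\eta(\nu(k),s^*)},\frac{\alpha}{\bar\eta(\nu(k),1)}\Big\}.
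$$

*With $\gamma^\circ=\min_k\gamma^\circ(k)>0$, its flag satisfies, for $T\ge K$,*

$$
\mathbb P(\texttt{true})\le(2T+2)^K\exp\Big(-\Big(\sqrt{\gamma^\circ(T-K)}-\sqrt{K\beta_T(\alpha L)}\Big)_+^2\Big).\tag{5}
$$

*Moreover,*

$$
\liminf_{T\to\infty}-\frac1T\log\mathbb P(\texttt{true})\ge\min_k\bar\zeta(\nu(k)).\tag{6}
$$

For $\alpha=1$, the comparison of pull counts with Con-LCB is the same as above. The bound (5) equals $e^{-\gamma^\circ T+o(T)}$, whereas the Con-LCB bound is $K/T$ for large $T$. This gain comes from nesting. The flag can be `true` only if every one of the $T$ pulls went to an arm that still looked feasible.

## 4 Information theoretic lower bounds

The next theorem holds for every class $\mathcal C$. Part (a) is due to Kagrecha et al. (2020).

**Theorem 3.**

*(a) Under a consistent policy, each non-optimal arm $k$ of any instance satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\ge\frac1{\eta(\nu(k),s^*)}.$$

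*(b) Under an $\alpha$-reliable policy, each arm $k$ of an infeasible instance satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\ge\frac{\alpha}{\eta(\nu(k),1)}.$$

*(c) If a policy has $\mathbb P(\texttt{true})\to1$ on every feasible instance, then on every infeasible instance*
$$\limsup_{T\to\infty}-\frac1T\log\mathbb P(\texttt{true})\le\min_k\zeta(\nu(k)).$$

Combining Theorems 1–3 gives our main result.

**Corollary 1.** *Nest-LCB is consistent and $\alpha$-reliable. If $\mathcal C$ is regular, then for each non-optimal arm $k$,*

$$
\lim_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}=
\begin{cases}\dfrac1{\eta(\nu(k),s^*)}&\text{on feasible instances},\\[3mm]
\max\Big\{\dfrac1{\eta(\nu(k),s^*)},\dfrac\alpha{\eta(\nu(k),1)}\Big\}&\text{on infeasible instances},\end{cases}
$$

*and on infeasible instances $-\frac1T\log\mathbb P(\texttt{true})\to\min_k\zeta(\nu(k))$. No consistent, $\alpha$-reliable policy improves any of these limits on any instance.*

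The corollary allows several optimal arms, and optimal arms that lie exactly on the constraint boundary. Its hypothesis holds in many standard models.

**Proposition 1.** *The class $\mathcal C$ is regular in each of the following cases.*

1. *Every member of $\mathcal C$ is a nondegenerate Gaussian. The covariance may be unknown, and the attributes need only satisfy (1).*
2. *$\mathcal C$ is a closed set of distributions on a finite set, and the attributes are continuous.*
3. *$\mathcal C$ is convex and weakly compact, and the attributes are convex and weakly continuous. An example is the class of all distributions on $[0,1]^d$ with coordinate means.*
4. *$\mathcal C$ is the class of all distributions on $[0,1]$, $g_0$ is the mean, $g_1$ is the variance or the CVaR, and $\tau>0$.*

*Suppose only that $\overline{\mathcal C}\subseteq\mathcal C\cup\{\delta_\infty\}$ and that the attributes are weakly continuous. This holds for the class of all $\sigma$-subGaussian distributions with coordinate means. Then for each $G\in\mathcal C$ we have $\bar\zeta(G)=\zeta(G)$, and $\bar\eta(G,x)=\eta(G,x)$ for $x=1$ and for all but countably many $x\in s(\mathcal C)$.*

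Reliability asks for a single exponent on all feasible instances. On a given instance, Theorem 1 provides the exponent $\alpha|\mathcal K(\nu)|$. For Gaussian means, this is also exact whenever some arm violates the constraint.

**Theorem 4.** *Let $\mathcal C$ consist of all $N(\mu,\Sigma)$ with a fixed positive definite $\Sigma$, and let $g_i=\mu_i$. Suppose that on every infeasible instance a policy has $\mathbb P(\texttt{true})\to0$ and*
$$\limsup_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\le\frac\alpha{\eta(\nu(k),s^*)}\quad\text{for all non-optimal }k.$$
*Then on every feasible instance with at least one infeasible arm, $\mathbb P(\texttt{false})\ge T^{-\alpha|\mathcal K(\nu)|-o(1)}$.*

Nest-LCB meets these hypotheses, because $\eta(G,1)\ge\eta(G,s^*)$ when $s^*>1$.

Finally, assumption (1) alone does not make the bound of Theorem 3(a) attainable. Some condition such as regularity is therefore needed in Corollary 1.

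**Proposition 2.** *There is a class satisfying (1) on which every consistent policy has an instance and a non-optimal arm $k$ with*
$$\limsup_{T\to\infty}\frac{\mathbb E N_k(T)}{\log T}\ge\frac1{\bar\eta(\nu(k),s^*)}>\frac1{\eta(\nu(k),s^*)}.$$

## 5 General framework for constrained MABs

Now let there be attributes $g_0,\dots,g_m$, each satisfying (1), and constraints $g_i\le\tau_i$ for $1\le i\le m$. As in Kagrecha et al. (2020), the constraints are listed in increasing order of importance. On an infeasible instance, they are dropped in that order until some arm meets all the remaining ones. Among such arms, the optimal ones minimize the attribute whose constraint was dropped last.

**Formulation:** Let $i(F)$ be the largest $i\ge1$ with $g_i(F)>\tau_i$, or $0$ if there is none. The optimal arms are exactly the minimizers of

$$
s(F)=i(F)+\varphi\big(g_{i(F)}(F)\big).
$$

If $x=i+\varphi(y)$, where $y>\tau_i$ in case $i\ge1$, then

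$$
\mathcal C_x=\{F\in\mathcal C:\ g_i(F)<y,\ \ g_j(F)\le\tau_j\text{ for all }j>i\}.\tag{7}
$$

Write $s^*=i^*+\varphi(y_{i^*})$ with $i^*$ an integer, and put $y_j=\tau_j$ for $j>i^*$. Define

$$
\gamma(k)=\max_{j\ge i^*}a_j\big(g_j(\nu(k))-y_j\big)_+^2,\qquad 
\gamma^\circ(k)=\max_{j\ge1}a_j\big(g_j(\nu(k))-\tau_j\big)_+^2.
$$

Then $\gamma(k)>0$ for non-optimal arms and $\gamma^\circ(k)>0$ for infeasible arms. For $m=1$ these definitions agree with Section 2.

**Algorithm and performance guarantees:** Run Algorithm 1 with this score and with

$$
\beta_n(\lambda)=\lambda+\log\big(6(m+2)\min\{n^2,T\}\big).
$$

**Theorem 5.** *With these definitions, Theorems 1–4, Corollary 1 and Proposition 1 (apart from its one-constraint case 4) hold for every $m\ge1$.*

The appendices prove these results directly for general $m$.

## 6 Examples

Kagrecha et al. (2020) use the Gaussian class with $\Sigma=\mathrm{diag}(1/(2a_0),1/(2a_1))$ and mean attributes. There the divergence between distributions with means $\mu$ and $\mu'$ is $a_0(\mu_0-\mu_0')^2+a_1(\mu_1-\mu_1')^2$. Our results give the following table, whose first four rows list the coefficient of $\log T$ in $\mathbb E N_k(T)$.

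| | Con-LCB bound | Nest-LCB, exact |
|---|---|---|
| Feasible suboptimal arm | $8/(a_0\Delta^2)$ | $1/(a_0\Delta^2)$ |
| Infeasible arm, $\Delta=0$ | $8/(a_1\Delta_\tau^2)$ | $1/(a_1\Delta_\tau^2)$ |
| Infeasible arm, $\Delta>0$ | $8/\max\{a_0\Delta^2,a_1\Delta_\tau^2\}$ | $1/(a_0\Delta^2+a_1\Delta_\tau^2)$ |
| Non-optimal arm, infeasible instance | $8/(a_1\Delta_{\rm con}^2)$ | $\max\{1/(a_1\Delta_{\rm con}^2),\ \alpha/(a_1\Delta_\tau^2)\}$ |
| Flag error, infeasible instance | $K/T$ | $\exp(-a_1(g_1^*-\tau)^2T+o(T))$ |
| Flag error, $f$ feasible arms, $0<f<K$ | $1/T$ | $T^{-\alpha f+o(1)}$ |

Even on an infeasible instance, reliability costs arm $k$ nothing to first order while $\alpha\le(\Delta_\tau(k)/\Delta_{\rm con}(k))^2$.

Correlation can make the gain arbitrarily large. Take unit variances, correlation $-\rho$ with $0<\rho<1$, and an arm with $\Delta=\Delta_\tau>0$ in a feasible instance. Then $\eta=\Delta^2/(1-\rho)$. The exact coefficient is $(1-\rho)/\Delta^2$, while the Con-LCB bound is $16/\Delta^2$.

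For independent Bernoulli rewards and risks with parameters and threshold in $(0,1)$, $\eta$ is the sum of the two one-sided divergences in the lower bound of Chen et al. (2022). Case 2 of Proposition 1 shows that this sum is attained, which closes their gap. Case 3 gives the exact constant for their full model of arbitrary distributions on $[0,1]^2$.

## 7 Concluding remarks

On regular classes, the first-order conflict between regret and reliability involves just two quantities: the probability of rejecting a feasible instance, and the regret on infeasible instances. The regret on feasible instances and the probability of accepting an infeasible instance can both be kept optimal, whatever value of $\alpha$ is chosen.

Nest-LCB needs the horizon, as Con-LCB does. Its index requires an optimization over $\mathcal C$, and we make no claim of computational efficiency. Convergence to the KL constants may be slow, because the partition is refined slowly; the finite-time bounds do not depend on the partition. We have not determined the best instance-wise decay of $\mathbb P(\texttt{false})$ outside the setting of Theorem 4.

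## Appendix A. Upper bounds

This appendix proves Theorems 1 and 2. Give each arm an infinite i.i.d. sequence of samples, independent across arms and the same for all $T$. The $n$th pull of an arm reveals its $n$th sample. Thus $S_k^\lambda(n)$ is defined for all $n$ and depends only on the sequence of arm $k$. The indices are measurable: the cell frequencies take finitely many values, and once they are fixed, $I_k^\lambda(n)<x$ is an open condition on the estimates.

We use two standard facts (Dembo and Zeitouni 1998, Section 2.1.1 and Lemma 6.2.13).

- **Method of types.** The vector of $\Pi$-cell frequencies of $n$ samples from $G$ takes at most $(n+1)^{|\Pi|}$ values. Each value $Q$ has probability at most $e^{-n\mathrm{KL}_\Pi(Q,G)}$.
- **Donsker–Varadhan formula.** On a compact metric space, $\mathrm{KL}(P,Q)=\sup_f\{\int f\,dP-\log\int e^f\,dQ\}$, where $f$ ranges over continuous functions.

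### A.1 Properties of the confidence sets

**Lemma 1.** *For every arm $k$ and $\lambda>0$, $\mathbb P(\nu(k)\notin S_k^\lambda(T))\le\frac89e^{-\lambda}$.*

*Proof.* Take $F=\nu(k)$ and a sample size $r$. By (1), each of the $m+1$ conditions (2) fails with probability at most $2e^{-\beta_r(\lambda)}$. By the method of types, (3) fails with probability at most $e^{-\beta_r(\lambda)}$. A union bound gives

$$
\sum_{r=1}^T\frac{(2m+3)e^{-\lambda}}{6(m+2)\min\{r^2,T\}}\le\frac{e^{-\lambda}}3\Big(\frac{\pi^2}6+1\Big)\le\frac89e^{-\lambda}.\qquad\square
$$

Define the counts

$$
U_k(x,\lambda)=\#\{0\le n<T:I_k^\lambda(n)<x\},\qquad V_k(\lambda)=\#\{0\le n<T:I_k^\lambda(n)\le s^*\}.
$$

The index is nondecreasing in $n$. So for $0\le n<T$, we have $U_k(x,\lambda)>n$ if and only if $I_k^\lambda(n)<x$, and similarly for $V_k$.

**Lemma 2.** *Let $(W,\gamma)$ be $(V_k(\lambda),\gamma(k))$ for a non-optimal arm, or $(U_k(1,\lambda),\gamma^\circ(k))$ for an infeasible arm. Then*

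$$
\mathbb P(W>n)\le2\exp\Big(-\big(\sqrt{n\gamma}-\sqrt{\beta_n(\lambda)}\big)_+^2\Big)\qquad(1\le n<T).\tag{8}
$$

*Moreover, with $n_1$ as in (4), $\mathbb E(W-n_1)_+\le\frac19$ and $\mathbb EW\le\Psi(\gamma,\lambda)+\frac{10}9$.*

*Proof.* Suppose $V_k(\lambda)>n$. For every $\varepsilon>0$, the set $S_k^\lambda(n)$ then contains some $F$ with $s(F)<i^*+\varphi(y_{i^*}+\varepsilon)$. By (7), $g_j(F)\le y_j+\varepsilon$ for all $j\ge i^*$. Using (2) and letting $\varepsilon\downarrow0$, we get

$$
\hat g_{j,n}(k)\le y_j+\sqrt{\beta_n(\lambda)/(a_jn)}\qquad(j\ge i^*).
$$

Applying (1) to the $j$ that attains $\gamma(k)$ gives (8). If $U_k(1,\lambda)>n$, then $S_k^\lambda(n)$ contains a feasible distribution, and the same argument applies with $\tau_j$, $j\ge1$, in place of $y_j$.

For $n\ge n_1$, we have $\sqrt{n\gamma}\ge2\sqrt{\beta_T(\lambda)}$ and $\beta_n(\lambda)\le\beta_T(\lambda)$. So (8) is at most $2e^{-\beta_T(\lambda)}\le1/(9T)$. Summing over $n_1\le n<T$ gives $\mathbb E(W-n_1)_+\le1/9$.

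For $1\le n<n_1$, we have $\beta_n(\lambda)\le b$. So $\mathbb P(W>n)\le h(n\gamma)$, where $h(v)=\min\{1,2e^{-(\sqrt v-\sqrt b)_+^2}\}$ is nonincreasing. These terms sum to at most

$$
\frac1\gamma\int_0^\infty h(v)\,dv\le\frac1\gamma\Big(b+\int_0^\infty4(u+\sqrt b)e^{-u^2}du\Big)=\Psi(\gamma,\lambda).
$$

The term $n=0$ adds at most 1. $\square$

**Lemma 3.** *Let $P_r,Q_r$ be distributions on $\mathbb R^d$ converging weakly on $\mathbb X$ to $P,Q$, and let $j_r\to\infty$. Then $\liminf_r\mathrm{KL}_{\Pi_{j_r}}(P_r,Q_r)\ge\mathrm{KL}(P,Q)$.*

*Proof.* Let $f$ be continuous on $\mathbb X$. It is uniformly continuous on $\mathbb R^d$ and has a limit at infinity. So there are functions $f_r$, constant on the cells of $\Pi_{j_r}$, that converge to $f$ uniformly. The Donsker–Varadhan formula on the finite set of cells gives

$$
\mathrm{KL}_{\Pi_{j_r}}(P_r,Q_r)\ge\int f_r\,dP_r-\log\int e^{f_r}dQ_r\ \longrightarrow\ \int f\,dP-\log\int e^fdQ.
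$$

Now take the supremum over $f$. $\square$

**Lemma 4.** *Let $(x,\lambda)=(s^*,L)$ with $k$ non-optimal, or $(x,\lambda)=(1,\alpha L)$ with $k$ infeasible. For every $c>1/\bar\eta(\nu(k),x)$,*
$$\mathbb E\big(U_k(x,\lambda)-\lceil c\lambda\rceil\big)_+=o(L).$$

*Proof.* Write $U=U_k(x,\lambda)$ and $n_0=\lceil c\lambda\rceil$. If $U>n_0$, then by (3) some $F_T\in\mathcal C_x$ satisfies

$$
\mathrm{KL}_\Pi(\hat\nu_{n_0}(k),F_T)<\frac{\beta_{n_0}(\lambda)+|\Pi|\log(n_0+1)}{n_0}=\frac1c+o(1).
$$

Almost surely, $\hat\nu_n(k)\to\nu(k)$ weakly. Suppose that on such a sample path $U>n_0$ for infinitely many $T$. Along a subsequence, $F_T$ converges to some $F\in\overline{\mathcal C_x}$. Lemma 3 then gives $\mathrm{KL}(\nu(k),F)\le1/c<\bar\eta(\nu(k),x)$, a contradiction. Hence $\mathbb P(U>n_0)\to0$.

Since $U_k(s^*,L)\le V_k(L)$, Lemma 2 gives $\mathbb E(U-n_1)_+\le1/9$ in both cases, with $n_1=O(L)$. Therefore

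$$
\mathbb E(U-n_0)_+\le n_1\mathbb P(U>n_0)+\tfrac19=o(L).\qquad\square
$$

### A.2 Finite-time bounds on the expected pulls

Fix an optimal arm $k^*$ and a non-optimal arm $k$. Let

$$
E_\lambda=\{\nu(k^*)\in S_{k^*}^\lambda(T)\}.
$$

On $E_\lambda$, we have $I_{k^*}^\lambda(n)\le s^*$ for all $n\le T$. Let $W_k=U_k(1,\alpha L)$ if the instance is infeasible and $\alpha>1$, and let $W_k=0$ otherwise.

Work on $E_L$, and suppose arm $k$ is played after $n$ earlier pulls.

- In an optimistic step, $I_k^L(n)\le s^*$, so $n+1\le V_k(L)$.
- A verification step cannot occur if $\alpha=1$. Nor can it occur if the instance is feasible, since then $I_{k^*}^L\le s^*<1$. In the remaining case it requires $I_k^{\alpha L}(n)<1$, so $n+1\le W_k$.

Applying this to the last pull of arm $k$ gives

$$
N_k(T)\le\max\{V_k(L),W_k\}\quad\text{on }E_L.\tag{9}
$$

By Lemma 1, $T\,\mathbb P(E_L^c)\le8/9$. So $\mathbb EN_k(T)\le\mathbb EV_k(L)+\mathbb EW_k+8/9$. Lemma 2 now gives the finite-time bounds of both theorems.

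### A.3 Asymptotic bounds on the expected pulls

Work on $E_{\sqrt L}\subseteq E_L$, and suppose arm $k$ is played in an optimistic step after $n$ earlier pulls. Either $I_k^L(n)<s^*$, or arms $k$ and $k^*$ both have level-$L$ index equal to $s^*$. In the second case, the tie-breaking rule forces $I_k^{\sqrt L}(n)\le s^*$. Verification steps are bounded as before, so

$$
N_k(T)\le\max\{U_k(s^*,L),W_k\}+V_k(\sqrt L)\quad\text{on }E_{\sqrt L}.
$$

On $E_L\setminus E_{\sqrt L}$ we use (9). The event $E_{\sqrt L}$ depends only on the samples of $k^*$, so it is independent of $(V_k(L),W_k)$. With Lemma 1, this gives

$$
\mathbb EN_k(T)\le\mathbb E\max\{U_k(s^*,L),W_k\}+\mathbb EV_k(\sqrt L)+e^{-\sqrt L}\,\mathbb E[V_k(L)+W_k]+1.
$$

By Lemma 2, the second term is $O(\sqrt L)$ and the third is $O(Le^{-\sqrt L})$.

If one of the relevant values of $\bar\eta$ is zero, there is nothing to prove. Otherwise, take $c>1/\bar\eta(\nu(k),s^*)$. On a feasible instance, Lemma 4 bounds the first term by $cL+o(L)$. On an infeasible instance, take also $c'>1/\bar\eta(\nu(k),1)$. Lemma 4 then bounds the first term by $\max\{c,\alpha c'\}L+o(L)$. Letting $c$ and $c'$ decrease to their limits proves both asymptotic bounds.

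### A.4 Feasible instance: the probability of misidentification

If a feasible arm $k$ has $\nu(k)\in S_k^{\alpha L}(T)$, then $I_k^{\alpha L}(N_k(T))<1$ and the flag is `true`. So `false` requires $\nu(k)\notin S_k^{\alpha L}(T)$ for every $k\in\mathcal K(\nu)$. These events are independent, and by Lemma 1 each has probability at most $T^{-\alpha}$. This completes the proof of Theorem 1. $\square$

### A.5 Infeasible instance: the probability of misidentification

Write $U_k=U_k(1,\alpha L)$, and suppose the flag is `true`. By monotonicity in $n$, we have $\min_kI_k^{\alpha L}<1$ in every round.

We claim that the arm played always has $I_k^{\alpha L}<1$. In a verification step this holds by definition. An optimistic step can now occur only when $\min_kI_k^L<1$, and then the arm played has $I_k^{\alpha L}\le I_k^L<1$.

Consequently $N_k(T)\le U_k$ for all $k$. The $U_k$ are independent, so

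$$
\mathbb P(\texttt{true})\le\sum_{t_1+\dots+t_K=T}\ \prod_{k=1}^K\mathbb P(U_k\ge t_k).\tag{10}
$$

The sum is over nonnegative integers and has at most $(T+1)^K$ terms.

*Proof of (5).* Put $\beta=\beta_T(\alpha L)$ and $u_k=\sqrt{\gamma^\circ(t_k-1)_+}$. By (8),

$$
\mathbb P(U_k\ge t_k)\le2e^{-(u_k-\sqrt\beta)_+^2},
$$

and this is trivial when $t_k\le1$. The triangle inequality in $\mathbb R^K$ gives

$$
\Big(\sum_k(u_k-\sqrt\beta)_+^2\Big)^{1/2}\ge\|u\|_2-\sqrt{K\beta}\ge\sqrt{\gamma^\circ(T-K)}-\sqrt{K\beta}.
$$

Substituting into (10) proves (5).

*Proof of (6).* Let $\varepsilon_T=(\beta+|\Pi|\log(T+1))/\sqrt T$, which tends to zero. Define

$$
z_{k,T}=\inf\{\mathrm{KL}_\Pi(Q,\nu(k)):\ \mathrm{KL}_\Pi(Q,F)\le\varepsilon_T\text{ for some }F\in\mathcal C_1\},
$$

where $Q$ ranges over all distributions on $\mathbb R^d$.

We first show that $\liminf_Tz_{k,T}\ge\bar\zeta(\nu(k))$. If the lower limit is finite, choose nearly minimizing pairs $(Q_T,F_T)$ along a subsequence that attains it. Pass to a further subsequence with $Q_T\to Q$ and $F_T\to F\in\overline{\mathcal C_1}$. Lemma 3 gives $\mathrm{KL}(Q,F)=0$, so $Q=F$. A second use of Lemma 3 gives

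$$
\liminf_Tz_{k,T}\ge\mathrm{KL}(F,\nu(k))\ge\bar\zeta(\nu(k)).
$$

Now let $\sqrt T\le n<T$. If $U_k>n$, then by (3) the empirical distribution $\hat\nu_n(k)$ is one of the distributions $Q$ in the definition of $z_{k,T}$. The method of types gives

$$
\mathbb P(U_k>n)\le(T+1)^{|\Pi|}e^{-nz_{k,T}}.
$$

If $\min_k\bar\zeta(\nu(k))=0$, then (6) is trivial. Otherwise, fix $0<\theta<\min_k\bar\zeta(\nu(k))$. For large $T$, all $k$ and all $0\le t\le T$,

$$
\mathbb P(U_k\ge t)\le(T+1)^{|\Pi|}e^{-\theta(t-1-\sqrt T)},
$$

because the right side exceeds 1 when $t-1<\sqrt T$. By (10),

$$
\mathbb P(\texttt{true})\le(T+1)^{K(1+|\Pi|)}e^{-\theta(T-K-K\sqrt T)}=e^{-\theta T+o(T)}.
$$

Letting $\theta$ increase to $\min_k\bar\zeta(\nu(k))$ completes the proof of Theorem 2. $\square$

## Appendix B. Lower bounds

We use the change-of-measure inequality of Garivier et al. (2019). For any policy, any instances $\nu,\nu'$, and any event $E$ determined by the $T$ rounds and the policy's internal randomness,

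$$
\sum_k\mathbb E_\nu[N_k(T)]\,\mathrm{KL}(\nu(k),\nu'(k))\ \ge\ \mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big)\ \ge\ \mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2.\tag{11}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence.

### B.1 Proof of Theorem 3

In each part, $\nu'$ is obtained from $\nu$ by replacing $\nu(k)$ with some $F$. We may assume that the relevant divergence is finite.

(a) Take $F\in\mathcal C_{s^*}$, so that $k$ is the only optimal arm of $\nu'$. Let $E=\{N_k(T)\le T/2\}$. Consistency and Markov's inequality give $\mathbb P_\nu(E)\to1$ and $\mathbb P_{\nu'}(E)\le T^{-1+o(1)}$. By (11),

$$
\mathbb E_\nu[N_k(T)]\,\mathrm{KL}(\nu(k),F)\ge(1-o(1))L.
$$

(b) Take $F\in\mathcal C_1$, so that $\nu'$ is feasible. Let $E=\{\texttt{false}\}$. Reliability gives $\mathbb P_\nu(E)\to1$ and $\mathbb P_{\nu'}(E)\le T^{-\alpha+o(1)}$. By (11),

$$
\mathbb E_\nu[N_k(T)]\,\mathrm{KL}(\nu(k),F)\ge(\alpha-o(1))L.
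$$

(c) Take $F\in\mathcal C_1$ and $E=\{\texttt{true}\}$. Apply (11) with $\nu$ and $\nu'$ exchanged. Since $N_k(T)\le T$,

$$
T\,\mathrm{KL}(F,\nu(k))\ge(1-o(1))\log\frac1{\mathbb P_\nu(\texttt{true})}-\log2.
$$

Optimizing over $F$, and also over $k$ in (c), proves the three claims. $\square$

### B.2 Proof of Theorem 4

Let $j$ be an infeasible arm of $\nu$ with the smallest score. Put $x=s(\nu(j))$ and $y=\max\{\tau_m,g_m(\nu(j))\}$. Every $F$ with $s(F)\le x$ has $g_m(F)\le y$.

For $u>0$, form $\nu'$ by adding $u\Sigma e_m$ to the mean of every feasible arm, where $e_m$ is the unit vector of coordinate $m$. For large $u$, each modified arm has $g_m>y$. Then $\nu'$ is infeasible, its optimal score is $x$, and the modified arms are non-optimal. For $k\in\mathcal K(\nu)$,

$$
\mathrm{KL}(\nu'(k),\nu(k))=\frac{u^2\Sigma_{mm}}2,\qquad 
\eta(\nu'(k),x)\ge\frac{(g_m(\nu(k))+u\Sigma_{mm}-y)^2}{2\Sigma_{mm}}.
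$$

The inequality follows by projecting onto coordinate $m$.

Apply (11) with $\nu$ and $\nu'$ exchanged and $E=\{\texttt{false}\}$. Since $\mathbb P_{\nu'}(E)\to1$,

$$
\limsup_{T\to\infty}\frac{-\log\mathbb P_\nu(\texttt{false})}{\log T}\le\alpha\sum_{k\in\mathcal K(\nu)}\frac{u^2\Sigma_{mm}^2}{(g_m(\nu(k))+u\Sigma_{mm}-y)^2}.
$$

The right side tends to $\alpha|\mathcal K(\nu)|$ as $u\to\infty$. $\square$

### B.3 Proof of Proposition 2

The category argument follows Ramdas (2026). For $\theta\in[0,1]$, let

$$
G_\theta=\mathrm{Unif}[\theta,\theta+1]\otimes\mathrm{Ber}(\tfrac34),\qquad F_\theta=\mathrm{Unif}[\theta,\theta+1]\otimes\mathrm{Ber}(\tfrac14),
$$

and let $H=\mathrm{Unif}[0,1]\otimes\mathrm{Ber}(\frac12)$. Let $\mathcal C$ consist of $H$, all $G_\theta$, and the $F_\theta$ with $\theta$ rational. Let $g_0$ be the mean of the second coordinate, and let $g_1\equiv0=\tau$. Hoeffding's inequality gives (1).

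Consider the two-armed instance $(H,G_\theta)$, and put $\kappa=\mathrm{kl}(\frac34,\frac14)$. The divergence $\mathrm{KL}(G_\theta,F_{\theta'})$ equals $\kappa$ if $\theta=\theta'$ and is infinite otherwise. So $\bar\eta(G_\theta,s^*)=\kappa$ for all $\theta$. In contrast, $\eta(G_\theta,s^*)$ equals $\kappa$ for rational $\theta$ and is infinite for irrational $\theta$.

Fix a consistent policy, and let $f_T(\theta)=\mathbb E_\theta N_2(T)/\log T$. Each $f_T$ is continuous, because $\theta\mapsto G_\theta$ is continuous in total variation. By Theorem 3(a), for each $l\ge3$ the open set

$$
\bigcup_{T\ge l}\{\theta:f_T(\theta)>1/\kappa-1/l\}
$$

contains every rational in $[0,1]$. By Baire's theorem, the intersection of these sets contains an irrational $\theta$. At that point $\limsup_Tf_T(\theta)\ge1/\kappa$, while $1/\eta(G_\theta,s^*)=0$. $\square$

## Appendix C. Regular classes

We prove Proposition 1. The inequalities $\bar\eta\le\eta$ and $\bar\zeta\le\zeta$ always hold.

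**Case 1.** Suppose $F_r\in\mathcal C_x$ converges to $F$, and that $\mathrm{KL}(G,F)$ or $\mathrm{KL}(F,G)$ is finite. If the means or covariances of the $F_r$ were unbounded, a subsequence would give vanishing mass to every ball. Then $F=\delta_\infty$, which is singular to $G$. So the parameters converge along a subsequence, and $F$ is Gaussian. It is nondegenerate, since otherwise it would again be singular to $G$. Both divergences are continuous in the parameters of nondegenerate Gaussians. Hence adding $F$ to $\mathcal C_x$ lowers neither infimum.

**The final statement.** The point mass $\delta_\infty$ has infinite divergence from $G$ in both directions. Continuity of the attributes gives $\overline{\mathcal C_1}\subseteq\mathcal C_1\cup\{\delta_\infty\}$. This settles $\zeta$ and the level $x=1$.

For $x=i+\varphi(y)\in s(\mathcal C)$, continuity and (7) give

$$
\overline{\mathcal C_x}\setminus\{\delta_\infty\}\subseteq\{F\in\mathcal C:\ g_i(F)\le y,\ g_j(F)\le\tau_j\text{ for }j>i\}.\tag{12}
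$$

The right side lies in $\mathcal C_{x'}$ for every $x'>x$. So $\eta(G,x')\le\bar\eta(G,x)\le\eta(G,x)$. The monotone function $\eta(G,\cdot)$ has at most countably many discontinuities, which proves the claim.

For $\sigma$-subGaussian distributions, a sequence whose means tend to infinity in norm converges to $\delta_\infty$. A sequence with bounded means is tight, and each function $z\mapsto e^{\langle u,z\rangle}$ is uniformly integrable along it. Its limits are therefore $\sigma$-subGaussian, with the limiting means. So this class meets the hypotheses.

Cases 2–4 also meet these hypotheses. For them, it remains to treat the levels $x\in s(\mathcal C)$ with $x<s(G)$.

**Case 2.** On a finite set, $\mathrm{KL}(G,\cdot)$ is continuous as a map into $[0,\infty]$. Its infimum over a set thus equals its infimum over the closure.

**Cases 3 and 4.** Let $x=i+\varphi(y)$, and take $F\in\overline{\mathcal C_x}$ with $\mathrm{KL}(G,F)<\infty$. We must show that $\eta(G,x)\le\mathrm{KL}(G,F)$. By (7) and (12), either $F\in\mathcal C_x$, and we are done, or $g_i(F)=y$.

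In the latter case it suffices to find $H$ such that $F_\varepsilon=(1-\varepsilon)F+\varepsilon H$ lies in $\mathcal C_x$ for all small $\varepsilon>0$. Indeed,

$$
\mathrm{KL}(G,F_\varepsilon)\le\mathrm{KL}(G,F)-\log(1-\varepsilon).
$$

The set $\mathcal C_x$ is nonempty, since its closure is. In case 3, any $H\in\mathcal C_x$ works, by convexity. In case 4, nonemptiness forces $y>0$, and we choose $H$ as follows.

*Variance.* If $i=1$, let $H$ be the point mass at the mean of $F$. Then $F_\varepsilon$ has variance $(1-\varepsilon)y<y$. If $i=0$, let $H=\delta_{y-v}$ with $v=\min\{y,\sqrt\tau\}$. Then $F_\varepsilon$ has mean below $y$, and its variance is at most $\int(z-y)^2\,dF_\varepsilon(z)\le\tau$.

*CVaR.* For a level $p\in(0,1)$, we have $\mathrm{CVaR}_p(F)=\frac1{1-p}\int_p^1F^{-1}(u)\,du$. Take $H=\delta_0$ and $\varepsilon<p$, and put $p'=(p-\varepsilon)/(1-\varepsilon)<p$. A change of variables gives

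$$
\mathrm{CVaR}_p(F_\varepsilon)=\mathrm{CVaR}_{p'}(F)\le\mathrm{CVaR}_p(F).
$$

If $i=0$, the mean strictly decreases and the constraint is preserved, so $F_\varepsilon\in\mathcal C_x$.

If $i=1$, we need the last inequality to be strict. Equality would force $F^{-1}=y$ on $(p',1)$, so that $F$ is supported on $[0,y]$. Since $G\ll F$, this would give $\mathrm{CVaR}_p(G)\le y$, contradicting $s(G)>x$. $\square$
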